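# Making Tabular Softmax REINFORCE Polynomial under Exploring Starts via Reward Profiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward profiling keeps a policy gradient update only if the estimated return does not fall. It was proposed as a stabilizer that should not slow its base method down. We show that one change turns it into an exponential accelerator: the estimated return must rise by a margin.

Consider a finite discounted MDP in which every state has initial probability at least $\mu$. Run unregularized tabular softmax REINFORCE from the uniform policy, with a binary return estimate and a constant learning rate of logarithmic size. With the margin, the iterates improve monotonically and the last one is $\epsilon$-optimal, with high probability. The number of rollouts is polynomial in the numbers of states and actions, the effective horizon, $1/\mu$ and $1/\epsilon$. After an affine shift of the rewards, its dependence on accuracy is the optimal $\tilde O(\epsilon^{-2})$. A polynomial bound also holds for whole-episode REINFORCE on acyclic success/failure tasks with exploring starts.

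Step-size tuning cannot achieve this. On a three-state MDP with $K$ actions and discount $1/2$, the same baseline-free estimator needs $e^{\Omega(K)}$ samples under every rule that chooses step and batch sizes from the past. So does single-sample profiling without a margin, with fresh evaluations and ties accepted. With the margin, $\tilde O(K^4)$ rollouts suffice.

## 1 Introduction

REINFORCE with a softmax policy (Williams 1992) is the most basic policy gradient (PG) method. Softmax PG has no suboptimal local maxima in finite MDPs with exploring starts, yet it can be extremely slow (Li et al. 2023). The policy commits to an action that looks good early. By the time another action becomes better, that action is almost never tried. The usual remedies add a regularizer, precondition the gradient, or replace the softmax.

Ahmed, Bergou, Wang and Dutta (2025) propose a lighter intervention, *reward profiling*. Their Lookback rule estimates the returns before and after an update and keeps the better parameter. Their Mix-up and Three-Points rules use an interpolated parameter. Their aim is reliable learning that needs neither problem-specific tuning nor second-order information.

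They observe speed-ups in experiments. Their analysis, however, argues only that convergence is not slowed, and states a $T^{-1/4}$ rate with unspecified constants. This leaves a basic question open:

> *Can accepting or rejecting updates by their estimated returns make a policy gradient method efficient where no choice of step sizes can?*

We show that it can, in the tabular setting, provided the rule also rejects updates that improve the return only slightly. Our contributions are as follows.

**Profiling with a margin (§4).** We add a threshold to Lookback and use a constant learning rate of logarithmic size. The accepted REINFORCE updates then telescope, each one almost cancelling the previous commitment at its state. Every action keeps an inverse-polynomial probability, although the acceptance test looks only at returns.

**Polynomial global convergence (§5).** Under exploring starts and uniform initialization, we prove monotone, last-iterate, global convergence with polynomial dependence on all parameters. The rollout count scales as $\tilde O(\epsilon^{-3})$ in general. It scales as $\tilde O(\epsilon^{-2})$ for rewards in $[1/2,1]$, which the learner can always arrange. We also treat biased critics, using the sign of their output, and whole-episode REINFORCE on acyclic tasks with binary outcomes.

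**An exponential separation (§6).** On a three-state MDP, our baseline-free estimator needs exponentially many samples under all step and batch sizes chosen before sampling. These choices may be unbounded, adaptive, and informed by the MDP itself. The bound also covers the three original profiling rules, applied to single samples with fresh evaluations and ties accepted, at every evaluation budget.

## 2 Related Work

The closest work concerns *(i)* the global convergence of softmax PG and *(ii)* acceptance tests for noisy updates.

*(i)* **Convergence of softmax PG.** With exact gradients, Agarwal et al. (2021) prove asymptotic optimality. Mei et al. (2020) obtain an $O(1/T)$ rate whose constant depends on the smallest probability ever given to an optimal action. Liu, Li and Wei (2024) and Lu et al. (2024) study large steps and line searches. Li et al. (2023) prove an iteration lower bound that is doubly exponential in the effective horizon, for exact gradients and constant steps below $(1-\gamma)^2/5$.

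With sampled gradients, every constant learning rate converges asymptotically in bandits (Mei et al. 2024). Large rates can nevertheless cause large regret (Baudry et al. 2025; Lattimore 2026). Our hard instance follows such examples in using two competing actions and many useless ones. Its second state defeats small and adaptive steps as well.

Polynomial sample complexity is known with a log-barrier regularizer, at order $\epsilon^{-6}$ (Zhang et al. 2021; Yuan, Gower and Lazaric 2022). Labbi et al. (2026) obtain a polynomial last-iterate bound with a Tsallis parameterization and regularizer, while their softmax bound is exponential. Rates of order $\epsilon^{-2}$ are known for Fisher-non-degenerate policies (Fatkhullin et al. 2023), which exclude the tabular softmax. They are also known for natural PG with a simulator (Barua and Khodadadian 2026).

*(ii)* **Acceptance tests.** Testing a policy before adopting it appears in Thomas, Theocharous and Ghavamzadeh (2015) and Khanna et al. (2019). Margins are classical in direct search (Kolda, Lewis and Torczon 2003) and in noisy random search (Spall 2003). They also underlie the Ladder mechanism (Blum and Hardt 2015). We take from this literature the observation that a margin bounds the number of accepted moves.

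Our new step uses that bound to preserve on-policy exploration. The resulting dynamics resemble single-switch policy iteration, and we use its standard progress argument (see Ye 2011).

## 3 Preliminaries

Consider an MDP with $S$ states, $K\ge2$ actions, rewards $r(s,a)\in[r_{\min},1]\subseteq[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. Write $H=1/(1-\gamma)$. We multiply returns by $1-\gamma$, so that $V^\pi,Q^\pi\in[r_{\min},1]$.

Let $A^\pi=Q^\pi-V^\pi$, $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$ and $J^*=\max_\pi J(\pi)$. The discounted visitation distribution satisfies $d^\pi\ge\rho/H$. The performance difference lemma (Kakade and Langford 2002) states that

$$J(\pi')-J(\pi)=H\sum_s d^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}$$

The softmax policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and we write $J(\theta)=J(\pi_\theta)$. The vector $\nabla\log\pi_\theta(a|s)$ equals $\mathbf e_a-\pi_\theta(\cdot|s)$ in the coordinates of state $s$ and vanishes elsewhere.

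A *rollout* follows the policy and stops at each step with probability $1-\gamma$. It reports its last pair $(s,a)$ and a coin of bias $r(s,a)$. Its expected length is $H$.

One rollout from $\rho$ gives a pair $(s,a)\sim d^{\pi_\theta}\times\pi_\theta$. A second rollout, started at that pair, gives a coin $w\in\{0,1\}$ with mean $Q^{\pi_\theta}(s,a)$. The REINFORCE sample is

$$g=w\,\nabla\log\pi_\theta(a|s),\qquad \mathbb E g=\nabla J(\theta)/H.\tag{2}$$

Up to scaling, this is the single-pair estimator in the appendix of Ahmed et al., with a binary Monte Carlo estimate of $Q$.

A *score* $\hat J(\theta)$ is the average of $E$ independent, unbiased, $[0,1]$-valued estimates of $J(\theta)$. These may be rollout coins or normalized returns. The notation $\tilde O$ hides logarithmic factors.

## 4 Reward Profiling with a Margin

Fix $\tau\in(0,1]$ and define

$$\Lambda=\frac{4eKH}{\tau},\qquad \eta=\ln(2\Lambda\ln\Lambda),\qquad \xi=Ke^{1-\eta}.\tag{3}$$

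Since $1\le\eta\le2\ln\Lambda$, we have

$$\xi\le\eta\xi\le\frac{\tau}{4H}.\tag{4}$$

> **Algorithm 1: Lookback with a margin**
>
> **Input:** iterations $T$, evaluation budget $E$, margin parameter $\tau$.
>
> Set $\theta_0=0$ and choose $\eta$ by (3). For $t=0,\dots,T-1$:
> 1. Draw a REINFORCE sample $g$ at $\theta_t$ and form the candidate $\theta'=\theta_t+\eta g$.
> 2. Obtain the scores $\hat J(\theta_t)$ and $\hat J(\theta')$.
> 3. Set $\theta_{t+1}=\theta'$ if $\hat J(\theta')\ge\hat J(\theta_t)+2\tau$. Otherwise set $\theta_{t+1}=\theta_t$.

Scores may be drawn afresh at every iteration, or *stored* so that each parameter is scored once. All guarantees hold in both cases, except that the rollout counts in Theorems 1 and 2 use stored scores. With fresh scores, deleting the term $2\tau$ gives the Lookback rule of Ahmed et al.

To see the role of the large learning rate, suppose that $\theta(s,\cdot)=\eta(\mathbf e_b-\mathbf 1/K)$. Then $\pi_\theta(\cdot|s)$ is close to $\mathbf e_b$. A rewarded sample of action $a$ produces the logits

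$$\eta(\mathbf e_b-\mathbf 1/K)+\eta\big(\mathbf e_a-\pi_\theta(\cdot|s)\big)\approx\eta(\mathbf e_a-\mathbf 1/K).$$

The commitment moves from $b$ to $a$ with almost no change in strength. Each update leaves a small error, and the margin limits how many such errors accumulate.

## 5 Convergence Analysis

We first record what the acceptance test guarantees. Throughout, $\epsilon,\delta\in(0,1)$ and

$$E=\left\lceil 2\tau^{-2}\ln(12T/\delta)\right\rceil.\tag{5}$$

**Lemma 1 (Monotonicity).** *With probability at least $1-\delta/3$, every score is within $\tau/2$ of its true value. On this event:*

1. *every accepted candidate increases $J$ by at least $\tau$;*
2. *every candidate that increases $J$ by at least $3\tau$ is accepted;*
3. *at most $1/\tau$ candidates are accepted.*

An *update* adds $\eta\nabla\log\pi_\theta(a|s)$ to $\theta$ for one or more pairs $(s,a)$ with distinct states. A state is *fresh* until an update involves it. After that it is *marked*, and its mark $\sigma(s)$ is the action in the latest update involving it. The policy is uniform at fresh states.

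**Lemma 2 (Exploration is preserved).** *Let $\theta$ be obtained from $0$ by at most $2/\tau$ updates. Then $\pi_\theta(\sigma(s)|s)\ge1-\xi$ at every marked state. Moreover, for every pair $(s,a)$,*

$$\pi_\theta(a|s)\ge\frac{e^{-\eta}}{2e}.$$

We use the standard coverage condition for softmax PG.

**Assumption 1 (Exploring starts).** *There is a known $\mu>0$ with $\rho(s)\ge\mu$ for every state $s$.*

**Theorem 1 (Convergence).** *Under Assumption 1, run Algorithm 1 with the estimator (2), the budget (5), and*

$$\tau=\frac{\mu\epsilon}{4H},\qquad \kappa=\max\Big\{r_{\min},\frac\epsilon H\Big\},\qquad T=\left\lceil\frac{8H^2e^{\eta}}{\mu^2\kappa}\ln\frac3{\epsilon\delta}\right\rceil=\tilde O\!\left(\frac{KH^4}{\mu^3\kappa\epsilon}\right).$$

*With probability at least $1-\delta$,*

$$J(\theta_0)\le J(\theta_1)\le\dots\le J(\theta_T),\qquad J^*-J(\theta_T)\le\epsilon,$$

*and, with stored scores, the number of evaluation rollouts is*

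$$\tilde O\!\left(\frac{SKH^2}{\mu^2\epsilon^2}\,\min\Big\{\frac H{\mu\epsilon},\frac{KH^2}{\mu^2\kappa}\Big\}\right).\tag{6}$$

*In particular, the total number of rollouts is $\tilde O(SKH^5\mu^{-3}\epsilon^{-3})$. If $r_{\min}\ge1/2$, it is $\tilde O(SK^2H^4\mu^{-4}\epsilon^{-2})$.*

No constant here depends on the trajectory of the algorithm, on reward gaps, or on uniqueness of the optimal policy.

**Remark 1.** Replacing $r$ by $(1+r)/2$ halves all value differences, so the last bound is available for every MDP satisfying Assumption 1. The exponent $2$ of $1/\epsilon$ cannot be improved even with a simulator (Azar, Munos and Kappen 2013). We do not claim optimality in the other parameters. Monotonicity refers to the retained iterates, since a candidate under evaluation may be worse.

**Biased Case.** The proof needs only that clearly advantageous actions are proposed often enough. A real-valued critic can therefore replace the coin if we use its sign.

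**Theorem 2 (Biased critics).** *Suppose that, given the past and the pair $(s,a)\sim d^{\pi_\theta}\times\pi_\theta$, a critic returns $w\in[-1,1]$ with mean at least $A^{\pi_\theta}(s,a)-\epsilon/(2H)$. Use*

$$g=\mathbf 1\{w>0\}\nabla\log\pi_\theta(a|s).$$

*Under Assumption 1, the monotonicity, accuracy and evaluation bound (6) of Theorem 1 hold with $\kappa=\epsilon/(2H)$.*

This covers bounded estimates of $Q^{\pi_\theta}$ or $A^{\pi_\theta}$ whose bias is at most $\epsilon/(2H)$.

**Whole-Episode Case.** An *acyclic success/failure task* is a finite episodic MDP in which every episode visits at most $H$ states, none of them twice. Each episode ends with an outcome $R\in\{0,1\}$, and $J$ is the success probability. The textbook REINFORCE sample is

$$g=R\sum_h\nabla\log\pi_\theta(a_h|s_h).\tag{7}$$

It changes all visited states at once, so a useful change may come bundled with harmful ones.

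**Theorem 3 (Whole episodes).** *In an acyclic success/failure task satisfying Assumption 1, run Algorithm 1 with the estimator (7), the budget (5), and*

$$\tau=\frac{\mu^4\epsilon^2}{128KH^4},\qquad T=\left\lceil\tau^{-2}e^\eta\ln\frac3{\epsilon\delta}\right\rceil.$$

*With probability at least $1-\delta$, $J(\theta_t)$ is nondecreasing and $J^*-J(\theta_T)\le\epsilon$. The run uses $\tilde O(KH\tau^{-5})$ episodes.*

## 6 Step Sizes Cannot Replace the Margin

**The instance.** The MDP $\mathcal M_K$ has states $s_1,s_2,\bot$, discount $1/2$, and $\rho=(1-2/K,\,1/K,\,1/K)$.

- At $s_1$, action 1 is the *decoy*. It pays $1/4$ and leads to $\bot$.
- At $s_1$, action 2 is the *gate*. It pays $0$ and leads to $s_2$.
- At $s_2$, action 1 pays $1$ and leads to $\bot$.
- Every other pair pays $0$ and leads to $\bot$.

The gate is the unique optimal action at $s_1$.

The episodic version has the same states, initial distribution and gate. Every action other than the gate ends the episode. The decoy succeeds with probability $1/2$, action 1 at $s_2$ always succeeds, and the rest fail.

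**The competitors.** Fix $\lambda\in(0,1]$. A *$\lambda$-permissive procedure* starts at $\theta=0$ and works in rounds. Before each round it chooses a step $h>0$ and one of the two options below. It may use the entire past, internal randomness and full knowledge of the MDP.

- **Batch round.** Choose $n\ge1$, draw independent REINFORCE samples $g_1,\dots,g_n$ at $\theta$, and add $h\sum_i g_i$ to $\theta$.
- **Profiled round.** Draw one sample $g$ and add $fhg$, where $f\in\{0\}\cup[\lambda,1]$ may depend on $g$ and on evaluations. If $J(\theta+tg)\ge J(\theta)$ for all $t>0$, then $f$ must be nonzero with conditional probability at least $\lambda$.

**Theorem 4 (Lower bound).** *For each $\lambda$ there are $c,K_0>0$ such that the following hold for $K\ge K_0$. They hold both on $\mathcal M_K$ with the estimator (2) and on its episodic version with (7).*

*(a) For every $\lambda$-permissive procedure, with probability at least $9/10$, every iterate computed from at most $e^{cK}$ REINFORCE samples satisfies $J^*-J(\theta)>1/20$. Evaluation rollouts are not charged.*

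*(b) Run exact gradient ascent from $0$ with any nonnegative step sizes. Any $1/20$-optimal iterate is preceded by one that gives the gate probability at most $e^{-cK}$.*

**Lemma 3 (The original rules are permissive).** *On either version of $\mathcal M_K$, apply Lookback, Mix-up or Three-Points to single REINFORCE samples, with ties resolved in favor of moving. Let the scores be exact, or fresh and independent with any budget $E\ge1$. The resulting procedures are $\lambda$-permissive with $\lambda=\min\{\lambda_{\rm mix},1/2060\}$, where $\lambda_{\rm mix}\in(0,1]$ is the mixing weight.*

For $\epsilon=1/20$, Theorem 1 solves $\mathcal M_K$ with $\tilde O(K^4)$ rollouts. With fresh scores the cost is still polynomial. Keeping the same $\eta$ and $E$ and deleting only the margin makes it $e^{\Omega(K)}$. Consequently, a $T^{-1/4}$ bound for the original Lookback rule with this estimator must have a constant that is exponential in $K$.

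Part (b) shows that gradient noise is essential to Lemma 2. Along exact gradients, no way of accepting, rejecting or rescaling steps reaches a near-optimal policy while keeping every action probability inverse-polynomial.

## 7 Conclusion and Open Challenges

Under exploring starts, a test on estimated returns makes uniformly initialized tabular softmax REINFORCE polynomial. For the same baseline-free estimator, no step and batch sizes chosen before sampling do so. The test works because it limits the number of accepted updates, and a limited number of large REINFORCE updates telescope.

The upper bounds use a learning rate set from the target accuracy, along with binary or sign-normalized weights. We do not know whether a similar result holds for unnormalized real returns or with function approximation. The lower bound does not cover sampled gradients with baselines, or margin-free profiling of minibatches. The exponents in Theorem 3 are large and probably far from the best possible.

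# APPENDIX

**Organization.** Sections A.1–A.3 establish the common tools. Sections A.4 and A.5 prove the upper bounds. Sections A.6 and A.7 prove the results of §6.

## A Theoretical Guarantee

### A.1 Monotonicity (Proof of Lemma 1)

By Hoeffding's inequality, each newly drawn score errs by more than $\tau/2$ with conditional probability at most $2e^{-E\tau^2/2}\le\delta/(6T)$. At most $2T$ scores are drawn, so all are accurate with probability at least $1-\delta/3$.

On that event, every estimated gain is within $\tau$ of the true gain. Comparing with the threshold $2\tau$ gives the first two claims. The third follows from $J\in[0,1]$. ∎

### A.2 Telescoping (Proof of Lemma 2)

Fix a state $s$. We show by induction that after $n$ updates involving $s$, where $1\le n\le2/\tau$,

$$\theta(s,\cdot)=\eta(\mathbf e_{\sigma(s)}-\mathbf 1/K)+v,\qquad \|v\|_1\le2\eta\xi(n-1).\tag{8}$$

First note what (8) implies. By (4), $\|v\|_1\le1$. The logit of $\sigma(s)$ therefore exceeds every other logit by an amount in $[\eta-1,\eta+1]$. Hence

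$$1-\pi_\theta(\sigma(s)|s)\le Ke^{1-\eta}=\xi\le\tfrac12,\qquad \pi_\theta(a|s)\ge\tfrac12e^{-\eta-1}\quad\text{for all }a.$$

The first update starts from the uniform distribution, so it gives (8) with $v=0$. If (8) holds and the next update uses action $a$, the new logits are exactly

$$\eta(\mathbf e_a-\mathbf 1/K)+v+\eta\big(\mathbf e_{\sigma(s)}-\pi_\theta(\cdot|s)\big).$$

The last term has $\ell_1$ norm $2\eta(1-\pi_\theta(\sigma(s)|s))\le2\eta\xi$. This completes the induction.

At a fresh state, every action has probability $1/K\ge e^{-\eta}$. ∎

### A.3 From One-Step Progress to the Last Iterate

**Lemma 4.** *Let $b,p\in(0,1]$. Suppose the following holds whenever the current iterate results from at most $1/\tau$ updates and has gap $\Delta=J^*-J(\theta)>\epsilon$: with conditional probability at least $p$, the candidate gains at least $\max\{3\tau,b\Delta\}$.*

*If $T\ge(bp)^{-1}\ln(3/(\epsilon\delta))$, then with probability at least $1-2\delta/3$ the event of Lemma 1 holds and $J^*-J(\theta_T)\le\epsilon$.*

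*Proof.* Let $\mathcal E_t$ be the event that all scores drawn before iteration $t$ are accurate to $\tau/2$. Put

$$\Delta_t=J^*-J(\theta_t),\qquad Z_t=\Delta_t\mathbf 1\{\mathcal E_t,\ \Delta_t>\epsilon\}.$$

Let $I_t$ indicate that the candidate at iteration $t$ gains at least $\max\{3\tau,b\Delta_t\}$. On $\mathcal E_{t+1}$ the gap does not increase, and such a candidate is accepted. Thus $Z_{t+1}\le(1-bI_t)Z_t$ in all cases.

On $\mathcal E_t$, the iterate $\theta_t$ results from at most $1/\tau$ updates. The hypothesis therefore gives $\mathbb EZ_{t+1}\le(1-bp)\mathbb EZ_t$, so $\mathbb EZ_T\le\epsilon\delta/3$. Markov's inequality and Lemma 1 finish the proof. ∎

### A.4 Proofs of Theorems 1 and 2

In both theorems,

$$A^{\pi_\theta}(s,a)\ge\epsilon/H\quad\Longrightarrow\quad \mathbb P(w>0\mid s,a,\text{past})\ge\kappa.\tag{9}$$

In Theorem 1, this probability is $Q^{\pi_\theta}(s,a)\ge\max\{r_{\min},A^{\pi_\theta}(s,a)\}$. In Theorem 2, it is at least the conditional mean of $w$, because $w\le1$. We use only (9) below.

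**Progress.** Let $\pi=\pi_\theta$ be as in Lemma 4, with gap $\Delta>\epsilon$. Lemma 2 applies to $\theta$ and to every candidate, since $1/\tau+1\le2/\tau$.

By (1), some pair has $A^\pi(s,a)\ge\Delta/H$. This pair is sampled with $w>0$ with probability at least

$$p=\frac\mu H\cdot\frac{e^{-\eta}}{2e}\cdot\kappa.$$

The resulting candidate $\pi'$ differs from $\pi$ only at $s$, and $\pi'(a|s)\ge1-\xi$. Since $Q^\pi\in[0,1]$ and $\xi\le\epsilon/(4H)$,

$$\sum_{a'}\pi'(a'|s)A^\pi(s,a')\ge A^\pi(s,a)-\xi\ge\frac{3\Delta}{4H}.$$

By (1) and $Hd^{\pi'}(s)\ge\mu$, the gain is at least $b\Delta$ with $b=3\mu/(4H)$. Also $b\Delta\ge3\tau$ and $bp\ge\mu^2\kappa e^{-\eta}/(8H^2)$. Lemma 4 gives monotonicity and accuracy, with failure probability at most $2\delta/3$.

**Number of accepted updates.** Let $N$ be this number. On the event of Lemma 1, $N\le1/\tau=4H/(\mu\epsilon)$.

For a second bound, consider a candidate that repeats the mark of a marked state. The old and new action distributions both put mass at least $1-\xi$ on the mark, so they are within $\xi$ in total variation. By (1), the gain is at most $H\xi<\tau$, and the candidate is rejected.

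Hence $N\le S+M$, where $M$ counts the iterations $t$ at which $\mathcal E_t$ holds and a marked state is sampled with an action other than its mark. Each iteration contributes to $M$ with conditional probability at most $\xi$. Therefore $\mathbb Ee^M\le e^{(e-1)T\xi}$, and

$$M\le2T\xi+\ln(3/\delta)$$

with probability at least $1-\delta/3$. Since $e^\eta\xi=eK$ and $S\le1/\mu$, this gives $N=\tilde O(KH^2/(\mu^2\kappa))$.

**Rollouts.** Each iterate has at most $SK$ candidates different from itself. With stored scores, at most $1+SK(N+1)$ parameters are scored. Each costs $E=\tilde O(H^2/(\mu\epsilon)^2)$ rollouts, which proves (6).

In Theorem 1, the gradient samples cost another $2T$ rollouts. The two stated totals follow from $\kappa\ge\epsilon/H$ and $\kappa\ge1/2$, respectively. ∎

### A.5 Proof of Theorem 3

In the episodic setting, (1) holds without the factor $H$, with $d^\pi(s)$ the probability of visiting $s$. Here $d^\pi(s)\ge\mu$ and $\sum_sd^\pi(s)\le H$. No state repeats within an episode, so a successful episode proposes an update in the sense of Lemma 2.

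Let $\pi=\pi_\theta$ be as in Lemma 4. Its *rounding* $\bar\pi$ plays the mark at marked states and is uniform at fresh states. Lemma 2 and (4) give two facts.

- By coupling, $|J(\pi)-J(\bar\pi)|\le H\xi\le\tau/4$. The same holds for each candidate and its rounding.
- Each episode is at least $(1-\xi)^H\ge1/2$ times as likely under $\pi$ as under $\bar\pi$. The same holds for the continuation from any pair.

Given an episode, let $\bar\pi'$ be $\bar\pi$ overwritten at the visited states by the actions taken. If the episode succeeds, $\bar\pi'$ is the rounding of the candidate. We claim that

$$\mathbb P_\pi\big(R=1,\ J(\bar\pi')-J(\bar\pi)\ge4\tau\big)\ge\tau e^{-\eta}.\tag{10}$$

On this event the candidate gains at least $3\tau$. Thus (10) and Lemma 4, with $b=\tau$ and $p=\tau e^{-\eta}$, prove monotonicity and accuracy. The episode count is at most $T(1+2E)=\tilde O(KH\tau^{-5})$.

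To prove (10), set $\alpha=\epsilon/(2H)$ and $\zeta=\mu\alpha/(2H)$. Then $8\tau=\mu^2\zeta^2/K$ and $\mu\alpha\ge16\tau$.

**Case 1: $|A^{\bar\pi}(s,a)|\le\zeta$ for every fresh $s$ and every $a$.** The gap of $\bar\pi$ is at least $\epsilon/2$, so some pair has $A^{\bar\pi}(s^*,a^*)\ge\alpha$. Since $\alpha>\zeta$, the state $s^*$ is marked.

Consider the episodes that start with $(s^*,a^*)$, play the mark at every later marked state, and succeed. Their probability under $\pi$ is at least

$$\mu\cdot\frac{e^{-\eta}}{2e}\cdot\frac12Q^{\bar\pi}(s^*,a^*)\ge\frac{\mu\alpha}{4e}e^{-\eta}\ge\tau e^{-\eta}.$$

For such an episode, $\bar\pi'$ differs from $\bar\pi$ only at $s^*$ and at fresh states. The performance difference lemma gives

$$J(\bar\pi')-J(\bar\pi)\ge\mu\alpha-H\zeta=\mu\alpha/2\ge4\tau.$$

**Case 2: $|A^{\bar\pi}(s^\circ,a^\circ)|>\zeta$ for some fresh $s^\circ$ and some $a^\circ$.** Draw a deterministic policy $\phi$ by choosing $\phi(s)\sim\bar\pi(\cdot|s)$ independently across states. Run one episode with $\phi$.

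No state repeats, so this episode has the law of an episode of $\bar\pi$, and $\mathbb EJ(\phi)=J(\bar\pi)$. The episode and its outcome reveal $\phi$ at the visited states and nothing about it elsewhere. Therefore

$$\mathbb E[J(\phi)\mid\text{episode},R]=J(\bar\pi'),\qquad \mathbb E[R\mid\phi]=J(\phi).$$

Combining these identities gives

$$\mathbb E_{\bar\pi}\big[R\,(J(\bar\pi')-J(\bar\pi))\big]=\mathbb EJ(\phi)^2-J(\bar\pi)^2=\operatorname{Var}J(\phi).\tag{11}$$

This is a form of the selection identity of Price (1970).

Conditioning on $\phi(s^\circ)=a^\circ$, an event of probability $1/K$, amounts to switching $\bar\pi$ to $a^\circ$ at $s^\circ$. By the performance difference lemma, this moves the mean of $J(\phi)$ by at least $\mu\zeta$ in absolute value. Hence $\operatorname{Var}J(\phi)\ge\mu^2\zeta^2/K=8\tau$.

The random variable on the left of (11) is at most $1$. It is therefore at least $4\tau$ with probability at least $4\tau$ under $\bar\pi$, and with probability at least $2\tau$ under $\pi$. This proves (10). ∎

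### A.6 Proof of Theorem 4

Set $C_0=1400$, $C=C_0/\lambda$ and $L=\lambda^3K/(120C_0)$. Throughout, $K$ is sufficiently large in terms of $\lambda$. We prove the theorem with $cK=L/4$.

**Step 1: Bookkeeping.** At $s_1$, let $x,y$ be the logits of the decoy and the gate, and $p_1,p_2$ their probabilities. The remaining actions are never rewarded, so they share a logit $z$. Put $\omega=1-p_1$ and $\nu=p_2/\omega$.

At $s_2$, let $q$ be the probability of action 1. Let $u$ be its logit minus the common logit of the other actions.

The value of $s_1$ is $(p_1+2qp_2)/8$ in the discounted version and four times this in the episodic version. Consequently,

$$p_2\le\tfrac12\quad\Longrightarrow\quad J^*-J(\theta)\ge\frac{\rho(s_1)}{16}>\frac1{20}.\tag{12}$$

Nonzero samples have three types:

- D is a rewarded decoy.
- G is a rewarded gate. In the episodic version it also updates $s_2$.
- B is a rewarded sample that updates only $s_2$.

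Write $\rho_i=\rho(s_i)$. In the discounted version the three types have probabilities

$$P_D=\frac{\rho_1p_1}{16},\qquad P_G=\frac{\rho_1p_2q}{8},\qquad P_B=\frac{(2\rho_2+\rho_1p_2)q}{8}.$$

In the episodic version the probabilities are $\rho_1p_1/2$, $\rho_1p_2q$ and $\rho_2q$. In both versions,

$$\frac{P_G}{P_D}=\frac{2p_2q}{p_1},\qquad \frac{P_G+P_B}{P_D}\le\Big(4p_2+\frac8K\Big)\frac q{p_1}.\tag{13}$$

The *weight* of a sample is its coefficient in the update, $h$ or $fh$. Let $X$ be the sum, over past D samples, of the weight times the value of $\omega$ when the sample was drawn.

Call a round *early* if $X<\ln(K+1)$ at its start. Call a sample *adverse* if it has type G, or has type B in an early round. Let $W$ be the total weight of past adverse samples. Both $X$ and $W$ are nondecreasing.

The logits at $s_1$ sum to zero, so the update formula gives

$$X-W\le x\le X,\qquad y\le W,\qquad -\frac{X+W}{K-2}\le z\le0.\tag{14}$$

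A sample that updates $s_2$ increases $u$ by its weight times $(1-q)K/(K-1)$. This factor lies in $[0,1]$, because $u\ge0$ implies $q\ge1/K$. Thus $0\le u\le W$ at the start of every early round.

**Step 2: Adverse samples are rare.** Call a round *regular* if $X\le L$ and $W\le1$ at its start. The regular rounds form an initial segment. In a regular round, (14) gives $z\ge-1$ and

$$\nu\le\frac{e^2}{K-2}\le\frac8K,\qquad p_1\ge\frac{e^{X-1}}{e^{X-1}+K+1}\ge\frac1{3K}.\tag{15}$$

If the round is not early, then $p_1\ge1/4$, so $P_G/P_D\le64\omega/K$.

If the round is early, then $q\le e/K$. Also $e^x\le K+1$ and $z\ge-1$ give $\omega\ge1/4$. By (13) and (15),

$$\frac{P_G+P_B}{P_D}\le\frac{120e}K\le\frac{480e\,\omega}K.$$

In either case, the probability $P_{\rm adv}$ of an adverse sample satisfies

$$P_{\rm adv}\le\frac{C_0\omega}{K}P_D.\tag{16}$$

**Step 3: In regular rounds, D samples never hurt.** Apply a D sample with any weight $t>0$, and use primes for the new quantities.

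The logit $x$ rises by $t\omega$ and the others fall, so $p_1'/\omega'\ge(1+t\omega)p_1/\omega$. Equivalently,

$$p_1'-p_1\ge t\omega\omega'p_1.$$

The logit $y$ falls by $t\nu\omega$ and $z$ does not rise, so $\nu'\ge\nu e^{-t\nu\omega}\ge\nu(1-t\nu\omega)$. Using (15),

$$p_2'-p_2\ge-\nu(p_1'-p_1)-t\nu^2\omega\omega'\ge-\Big(\nu+\frac{\nu^2}{p_1}\Big)(p_1'-p_1)\ge-\frac{200}K(p_1'-p_1).$$

For $K\ge400$, the quantity $p_1+2qp_2$ does not decrease, and so neither does $J$. A regular profiled round therefore gives a D sample nonzero weight with probability at least $\lambda$.

**Step 4: One regular round.** Let $m$ count the samples in the round that have nonzero weight and are either D or adverse. Let $m_-$ count the adverse ones among them. Condition on the past, on the choices made before the round, and on $m$. Then

$$\mathbb Em_-\le mC\omega/K.$$

In a batch round this follows from (16) and independence. In a profiled round, $m\le1$, and Step 3 bounds the conditional probability of an adverse sample by $P_{\rm adv}/(\lambda P_D)$.

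Put $\ell=h\omega m$. The increments of the round satisfy

$$\Delta W\le hm_-,\qquad \lambda h\omega(m-m_-)\le\Delta X\le\ell.$$

For $K\ge2C$, under the same conditioning,

$$\mathbb E\Delta W\le\frac{C\ell}K\le\frac{2C}{\lambda K}\,\mathbb E\Delta X.\tag{17}$$

If $m\ge1$, Markov's inequality gives $hm_-\le\lambda\ell/8$ with conditional probability at least $1-8C/(\lambda K)$. On that event $m_-\le m/8$, so

$$\Delta X\ge\lambda\ell/2,\qquad \Delta W\le\Delta X/4.\tag{18}$$

**Step 5: Leaving the regular rounds.** Call a regular round *short* if $\ell\le2L/\lambda$, and *long* otherwise. This distinction is determined by the information conditioned on in Step 4.

The short rounds increase $X$ by at most $L+2L/\lambda\le3L/\lambda$ in total. By (17), their expected total contribution to $W$ is at most $6CL/(\lambda^2K)=1/20$.

Thus, except with probability $1/20+8C/(\lambda K)$, both of the following hold:

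- The short rounds contribute at most $1$ to $W$.
- The first long round, if there is one, satisfies (18). It then has $\Delta X>L$ and is the last regular round.

On this event, the first non-regular round, if there is one, starts with $X>L$ and $W\le1+X/4$. By (14), at that time

$$x-y\ge X-2W\ge L/2-2.\tag{19}$$

**Step 6: The gate is no longer sampled.** Once (19) holds, $x-y$ cannot decrease until a G sample is drawn. Until then, each sample has type G with conditional probability at most $p_2\le e^{2-L/2}$. The probability of a G sample among the next $e^{L/4}$ samples is therefore at most $e^{2-L/4}$.

At the start of every regular round, $p_2\le8/K$. Hence every iterate computed from at most $e^{L/4}$ samples has $p_2\le1/2$, except with probability at most

$$\frac1{20}+\frac{8C}{\lambda K}+e^{2-L/4}\le\frac1{10}.$$

By (12), this proves (a).

**Step 7: Exact gradients.** An exact gradient step has the form $h\,\mathbb Eg$ with $h\ge0$. It applies the three sample types with weights $hP_D$, $hP_G$ and $hP_B$, so Steps 1 and 2 remain valid.

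By (16), each regular round has $\Delta W\le(C_0/K)\Delta X$. The first non-regular round therefore starts with $W\le C_0X/K$. It also starts with $X>L$, because $W>1$ would force $X>K/C_0>L$.

At that point $x-y\ge X-2W\ge L/2$, so $p_2\le e^{-L/2}$. By (12) and (15), neither this iterate nor any earlier one is $1/20$-optimal. If every round is regular, no iterate is $1/20$-optimal. This proves (b). ∎

### A.7 Proof of Lemma 3

Each of the three rules selects $f\in\{0,\lambda_{\rm mix},1\}$. It selects $f\ne0$ whenever some candidate scores at least as well as the current parameter.

It therefore suffices to show that $J(\theta')\ge J(\theta)$ implies

$$\mathbb P\big(\hat J(\theta')\ge\hat J(\theta)\big)\ge1/2060.$$

This is immediate for exact scores.

On both versions of $\mathcal M_K$, coins and normalized returns are multiples of $1/8$ in $[0,1]$. Hence $Y=8E(\hat J(\theta')-\hat J(\theta))$ is a sum of independent integer variables in $[-8,8]$, with $\mathbb EY\ge0$. Put $Z=Y-\mathbb EY$ and $v=\mathbb EZ^2$.

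If $v\le1/2$, Chebyshev's inequality gives $\mathbb P(Y<0)\le\mathbb P(|Z|\ge1)\le1/2$.

If $v>1/2$, the centered summands are bounded by $16$, so $\mathbb EZ^4\le3v^2+256v\le515v^2$. The inequalities of Hölder and Cauchy–Schwarz give

$$\frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb E\max\{Z,0\}\le2\sqrt{v\,\mathbb P(Z>0)}.$$

Thus $\mathbb P(Y\ge0)\ge\mathbb P(Z>0)\ge v^2/(4\mathbb EZ^4)\ge1/2060$. ∎
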